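\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of the Three Small-Noise Regimes of the Score Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a piecewise Lipschitz density is blurred by Gaussian noise of small size $\sigma$, its score stays bounded inside each piece, grows like $\sigma^{-1}$ at a jump, and grows like $\sigma^{-2}$ away from the support. Mu et al.\ identified the leading term in each regime by cutting the Gaussian integrals into near and far parts and estimating the parts one at a time. We give a short, self-contained proof that needs no such cut. The first two regimes follow from one comparison lemma, applied to an affine function and to a step function. The third follows from one use of Jensen's inequality, which also improves the remainder from $o(\sigma^{-1-\epsilon})$ to the optimal $O(\sigma^{-1}\sqrt{\log(1/\sigma)})$.

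The printed theorem needs two repairs, both already implicit in its original proof: one constant is wrong, and the interior rate requires a quadratic Taylor remainder. We prove the repaired theorem in full and show by example that both repairs are needed.
\end{abstract}

\maketitle

\section{Introduction}
Score-based diffusion models \cite{song} learn the score $\nabla\log p_t$ of a data density $p_0$ blurred by Gaussian noise of variance $t=\sigma^2$. The score may blow up as $t\to0$, and a network that approximates it should be scaled accordingly. The main theorem of Mu et al.\ \cite[Theorem 3.1]{mu} determines the right scale at interior points, at interfaces, and at exterior points of a piecewise Lipschitz density. It is the basis of their QuadNet architecture for cardinality estimation.

Three things make the original proof long. First, in each regime the numerator and denominator of $\nabla p_t/p_t$ are both cut into a near and a far part, giving twelve estimates. Second, at an interface the near part of the density is decomposed into three functions, each integrated against two kernels. Third, at an exterior point the cutoff must shrink with $t$ at a tuned rate, and the discarded tails must be compared with a denominator that is itself exponentially small.

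All three steps can be removed. Our contributions are:
\begin{enumerate}
\item \textit{One Lemma for Two Regimes}. If $p_0$ is close to a model $q$ on average over small balls, then $p_t$ and $\nabla p_t$ are close to $q_t$ and $\nabla q_t$. The curvature of an interface then enters only through the volume of a slab.
\item \textit{One Inequality for the Third}. Jensen's inequality, centered at the nearest point of the support, gives an explicit exterior bound that is stronger than the original one.
\item \textit{Sharpness}. Three examples show that the printed statement must be repaired and that the new exterior rate is optimal.
\end{enumerate}
The proof uses no result from \cite{mu}, and no tools beyond calculus, Tonelli's theorem, dominated convergence, and Jensen's inequality.

\section{Background and Related Work}
\subsection{Problem Formulation and Notations}
Let $V_1,\dots,V_N\subseteq\R^d$ be disjoint open sets, and let $V_0$ be the complement of their union. Throughout, $p_0$ is a probability density that vanishes on $V_0$ and is positive and $L$-Lipschitz on each $V_i$, $i\ge1$. This is the setting of \cite{mu}, with the mixture weights absorbed into $p_0$. \textbf{Table 1} collects the notation.

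\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{c|p{6.2cm}}
\toprule
Symbol&Meaning\\
\midrule
$\sigma$&The noise level $\sqrt t$\\
$B(x,\rho)$&Open Euclidean ball; $B_\rho=B(0,\rho)$\\
$\varphi$&Density of $\mathcal N(0,I_d)$\\
$\Phi$&Distribution function of $\mathcal N(0,1)$\\
$p_{0,i}(x)$&Limit of $p_0$ along $V_i$ at $x\in\overline{V_i}$; zero if $i=0$\\
\bottomrule
\end{tabular}
\end{table}

The variance exploding (VE) scheme turns $p_0$ into
\begin{equation}\label{heat}
p_t(x)=\sigma^{-d}\int\varphi\Big(\frac{y-x}{\sigma}\Big)p_0(y)\,dy .
\end{equation}
For a function $q$ of at most linear growth, $q_t$ denotes the same integral with $q$ in place of $p_0$. Differentiating (\ref{heat}) under the integral sign gives Tweedie's formula \cite{efron},
\begin{equation}\label{tweedie}
\nabla\log p_t(x)=(\E Y-x)/t,
\end{equation}
where $Y$ has density proportional to $e^{-\|y-x\|^2/(2t)}p_0(y)$.

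As in \cite{mu}, we work with the VE scheme. Other schemes differ by a dilation: if $X\sim p_0$ and $G\sim\mathcal N(0,I_d)$ are independent, the score of $X/k+sG$ at $x/k$ is $k\nabla\log p_{k^2s^2}(x)$.

\subsection{Current Methods}
\subsubsection{Near the Support}
The closest work besides \cite{mu} is that of Brosse and Dalalyan \cite{brosse}, who expand the score near a manifold with corners by localizing the kernel, rescaling, and Taylor expanding a chart. They obtain higher-order terms and local uniformity, which we do not pursue. In exchange they need smooth charts, whereas the interface below need not be a manifold. As they note, the half-space model is classical in kernel density estimation \cite{wand}. Zhao and Ni \cite{zhao} also pass to a rescaled model, assuming convergence of the Gaussian-weighted numerator and denominator.

\subsubsection{Away from the Support}
Lu, Wang, and Bal \cite{lu} derive the $\sigma^{-2}$ term for data on a submanifold, by localization and Laplace's method. Wan et al.\ \cite{wan} split the posterior integral in two to show that $\E Y$ tends to the nearest point of the support, whenever that point is unique and the data have a finite second moment. Alieva et al.\ \cite{alieva} estimate the Gaussian integrals quantitatively for compact manifolds, including near the cut locus.

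\subsubsection{Borrowed Ideas}
Both of our tools adapt known arguments. Bounding a kernel by a radial majorant and integrating over balls is the standard way to treat Lebesgue points \cite{stein}. Measuring pointwise regularity by mean approximation on balls goes back to Calder\'on and Zygmund \cite{cz}.

Jensen's inequality was used to bound the score of a Gaussian mixture through the logarithm of its density by Jiang and Zhang \cite[Lemma A.1]{jiang}, and in $\R^d$ by Saha and Guntuboyina \cite[Lemma F.1]{saha}. At an exterior point, that bound controls only the length of the score. We recenter the argument at the nearest point of the support, so that it controls the remainder instead.

\section{The Three Regimes}
\subsection{Main Theorem}
All asymptotics are for $t\to0$, with $p_0$, $x_0$, and $\lambda$ fixed.

\begin{theorem}\label{main}
\footnote{The proofs of Theorem \ref{main} and Lemma \ref{compare} are in Appendix A.}
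Let $p_0$ be as in Section 2.1.
\begin{enumerate}
\item Let $x_0\in V_i$ with $i\ge1$. Then $\nabla\log p_t(x_0)=O(1)$. If $p_0$ is differentiable at $x_0$, then
$$\nabla\log p_t(x_0)=\nabla\log p_0(x_0)+\delta_1$$
with $\delta_1=o(1)$. If moreover, for some $0<\gamma\le1$,
\begin{equation}\label{taylor}
p_0(x_0+v)=p_0(x_0)+\langle\nabla p_0(x_0),v\rangle+O(\|v\|^{1+\gamma})
\end{equation}
as $v\to0$, then $\delta_1=O(\sigma^\gamma)$.

\item Let $i\ne j$ and $x_0\in\Gamma:=\partial V_i\cap\partial V_j$. Put $a=p_{0,i}(x_0)$ and $b=p_{0,j}(x_0)$, and assume $a+b>0$. Let the unit vector $\vec n$ point from $V_j$ to $V_i$, meaning that $x_0+s\vec n\in V_i$ and $x_0-s\vec n\in V_j$ for all small $s>0$. Suppose there are $r,h>0$ with $B(x_0,r)\subseteq V_i\cup V_j\cup\Gamma$ and
\begin{equation}\label{flat}
|\langle y-x_0,\vec n\rangle|\le h\|y-x_0\|^2
\end{equation}
for all $y\in\Gamma\cap B(x_0,r)$. Then, for every $\lambda\in\R$, the score $\nabla\log p_t(x_0+\lambda\sigma\vec n)$ equals
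\begin{equation}\label{jump}
\frac{e^{-\lambda^2/2}\,(a-b)\,\vec n}{\sqrt{2\pi}\,\sigma\,\big(\Phi(\lambda)a+(1-\Phi(\lambda))b\big)}+O(1).
\end{equation}

\item Let $x_0\in V_0$, and let $y_0$ be a nearest point to $x_0$ in $\bigcup_{i\ge1}\overline{V_i}$. Suppose there are $M_1,M_2,k_1,k_2,R>0$ with
\begin{equation}\label{mass}
\int_{B(y_0,\rho)}p_0\ge M_1\rho^{k_1}\qquad(0<\rho<R)
\end{equation}
and, for all $y\in\bigcup_{i\ge1}V_i$,
\begin{equation}\label{growth}
\|y-x_0\|^2-\|y_0-x_0\|^2\ge\min\{M_2,k_2\|y-y_0\|^2\}.
\end{equation}
Then
$$\nabla\log p_t(x_0)=\frac{y_0-x_0}{\sigma^2}+\delta_{\sigma^2}$$
with $\delta_{\sigma^2}=O(\sigma^{-1}\sqrt{\log(1/\sigma)})$. In particular, $\delta_{\sigma^2}=o(\sigma^{-1-\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\subsection{Relation to the Printed Statement}
Two claims of \cite[Theorem 3.1]{mu} are false as printed. In both cases, Theorem \ref{main} contains the version that the proof in \cite{mu} establishes.

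First, part (1) is printed with $\delta_1=O(\sigma)$ under the Lipschitz hypothesis alone, which Section 5.1 refutes. The original proof bounds the Taylor remainder by a multiple of $\|v\|^2$. That is (\ref{taylor}) with $\gamma=1$, where we obtain the same $O(\sigma)$. This case applies, for instance, when $\nabla p_0$ is Lipschitz near $x_0$.

Second, formula (\ref{jump}) is printed with a misplaced parenthesis and with $2$ in place of $\sqrt{2\pi}$, which Section 5.2 refutes. The original proof has $\sqrt{2\pi}$.

The other differences are matters of reading. We allow $B(x_0,r)$ to meet $\Gamma$, which contains its center, and this only weakens the printed hypothesis. The left side of (\ref{flat}) is the distance from $y$ to the tangent plane at $x_0$. In (\ref{mass}), the center $y_0$ and exponent $k_1$ are those of the original proof.

\section{The Comparison Lemma}
\subsection{From Balls to Gaussians}
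The following lemma reduces parts (1) and (2) to an estimate in which no Gaussian appears.

\begin{lemma}\label{compare}
Let $m\ge1$, let $q$ be measurable with at most linear growth, and suppose that
$$\int_{B_\rho}|p_0-q|=O(\rho^{d+m})\quad\text{as }\rho\to0 .$$
Then, at $x=\sigma u$ with $u\in\R^d$ fixed,
\begin{equation}\label{close}
|p_t(x)-q_t(x)|+\sigma\|\nabla p_t(x)-\nabla q_t(x)\|=O(\sigma^m).
\end{equation}
The same holds with $o$ in place of $O$ in both displays.
\end{lemma}

\subsection{Model Choice}
We choose $q$ so that $q_t$ is explicit. At an interior point $q$ is affine, and blurring leaves it unchanged. At an interface $q$ is a step function, and blurring turns the step into $\Phi$. At an exterior point no model is needed: by (\ref{tweedie}), the remainder is exactly $(\E Y-y_0)/t$, and Jensen's inequality bounds it directly.

\section{Examples}
These examples are not used in the proof of Theorem \ref{main}.

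\subsection{The Interior Rate}
Fix $0<\gamma<1$, and let $p_0(y)=1+\operatorname{sgn}(y)|y|^{1+\gamma}$ on $V_1=(-\frac12,\frac12)$. This density is positive, Lipschitz, and $C^1$ on $V_1$, with $p_0'(0)=0$. We have $p_t(0)\to1$ and, for $G\sim\mathcal N(0,1)$,
$$p_t'(0)=\sigma^{-1}\E[G\,p_0(\sigma G)]=\sigma^\gamma\,\E\big[|G|^{2+\gamma}\mathbf 1_{\{2\sigma|G|<1\}}\big].$$
Thus $\delta_1$ has exact order $\sigma^\gamma$ at $x_0=0$, and is not $O(\sigma)$.

\subsection{The Interface Constant}
For the uniform density on $(0,1)$, we have
$$p_t(x)=\Phi(x/\sigma)-\Phi((x-1)/\sigma).$$
Hence $\sigma(\log p_t)'(0)\to2/\sqrt{2\pi}$. This agrees with (\ref{jump}) for $a=1$, $b=0$, $\lambda=0$, and rules out the printed constant.

\subsection{The Exterior Logarithm}
Let $c_l=2^{-2^l}$. On $V_1=(0,1)^2$, let $p_0(y)$ be proportional to $w(y_1)$, where
$$w(s)=s^3+\sum_{l\ge1}\max\{0,\,c_l-|s-2c_l|\}.$$
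The $l$th tent has area $c_l^2$ and support $[c_l,3c_l]$. These supports are disjoint, so $w$ is Lipschitz on $(0,1)$. Take $x_0=(0,-1)$ and $y_0=0$. Then (\ref{mass}) holds with $k_1=5$, and (\ref{growth}) holds with $k_2=1$. By (\ref{tweedie}), the first coordinate of $\delta_{\sigma^2}$ is $\E Y_1/t$, where $Y_1$ has density proportional to $w(s)e^{-s^2/(2t)}$ on $(0,1)$.

Put $c=c_l$ and $t=9c^2/(2\log(1/c))$. The integral of $w(s)e^{-s^2/(2t)}$ is at least $c^3$ over $[c,3c]$, where the exponential is at least $c$. Over $(0,c)$ it is at most $c^4/4+\sum_{l'>l}c_{l'}^2\le3c^4$. Therefore $\E Y_1\ge c(1-3c)$. Since $t\log(1/t)\sim9c^2$ as $l\to\infty$,
$$\|\delta_{\sigma^2}\|\ge\big(\tfrac13-o(1)\big)\,\sigma^{-1}\sqrt{\log(1/t)}$$
along this sequence of times. The rate in Theorem \ref{main}(3) is therefore optimal under its hypotheses.

\section{Conclusion}
The three scales of the score come from two facts. Near the support, the blurred density follows any model that matches $p_0$ on average over small balls. Away from the support, one exponential moment of the posterior keeps its mean near the closest point. Neither argument uses piecewise regularity in itself: Lemma \ref{compare} holds for every probability density, and the proof of part (3) applies to every probability measure that satisfies (\ref{mass}) and, on its support, (\ref{growth}).

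\appendix
\section{Proof of Theorems}

\begin{proof}[Proof of Lemma \ref{compare}]
Put $\omega(\rho)=\rho^{-d-m}\int_{B_\rho}|p_0-q|$. This function is bounded near $0$ by hypothesis. It is bounded on the rest of $(0,\infty)$ because $\int p_0=1$, $q$ grows at most linearly, and $m\ge1$.

Choose $C=C(u)$ with $\varphi(z-u)+\|\nabla\varphi(z-u)\|\le Ce^{-\|z\|}$ for all $z$. By (\ref{heat}), the left side of (\ref{close}) is at most
$$\frac{C}{\sigma^{d}}\int|p_0-q|\,e^{-\|y\|/\sigma}dy=C\sigma^m\int_0^\infty\omega(\sigma s)\,s^{d+m}e^{-s}ds,$$
where we wrote $e^{-\|y\|/\sigma}=\int_0^\infty\mathbf 1_{\{\|y\|<\sigma s\}}e^{-s}ds$ and used Tonelli's theorem. The last integral is bounded uniformly in $\sigma$. If $\omega(\rho)\to0$ as $\rho\to0$, it tends to $0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of \ref{main}(1)]
Translate so that $x_0=0$. Let $q(y)=p_0(0)+\langle g,y\rangle$, where $g=\nabla p_0(0)$ if $p_0$ is differentiable at $0$, and $g=0$ otherwise. In the three cases of the statement, $p_0-q$ is respectively $O(\|y\|)$, $o(\|y\|)$, and $O(\|y\|^{1+\gamma})$ near $0$. Since $q_t=q$, Lemma \ref{compare} with $u=0$ shows that $\nabla p_t(0)-g$ is respectively $O(1)$, $o(1)$, and $O(\sigma^\gamma)$, and that $p_t(0)=p_0(0)+O(\sigma)$. As $p_0(0)>0$, dividing proves the claim.
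\end{proof}

\begin{proof}[Proof of \ref{main}(2)]
Choose coordinates with $x_0=0$ and $\vec n=e_1$. Let $q(y)=a$ for $y_1>0$ and $q(y)=b$ otherwise, so that
$$q_t(x)=b+(a-b)\Phi(x_1/\sigma).$$

For small $\rho$, the two convex caps $\{y\in B_\rho:\pm y_1>h\rho^2\}$ avoid $\Gamma$ by (\ref{flat}), so they lie in $V_i\cup V_j$. Neither cap meets both sets, since a segment in the cap from $V_i$ to $V_j$ would contain a point of $\overline{V_i}\cap\overline{V_j}=\Gamma$. By the orientation of $\vec n$, the upper cap lies in $V_i$ and the lower cap in $V_j$. Hence $|p_0-q|\le L\rho$ on both caps. The rest of $B_\rho$ is a slab of volume at most $2h\rho^2(2\rho)^{d-1}$, on which $|p_0-q|=O(1)$. Therefore
$$\int_{B_\rho}|p_0-q|=O(\rho^{d+1}).$$

Lemma \ref{compare} with $m=1$ and $u=\lambda\vec n$ now gives
\begin{align*}
p_t(\lambda\sigma\vec n)&=\Phi(\lambda)a+(1-\Phi(\lambda))b+O(\sigma),\\
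\nabla p_t(\lambda\sigma\vec n)&=\sigma^{-1}(a-b)\Phi'(\lambda)\,\vec n+O(1).
\end{align*}
The main term in the first line is positive because $a+b>0$. Dividing gives (\ref{jump}).
\end{proof}

\begin{proof}[Proof of \ref{main}(3)]
Translate so that $y_0=0$. Put $D=\|x_0\|$, $F(y)=\|y-x_0\|^2-D^2$, and $K=\max\{1/k_2,\,2+4D^2/M_2\}$. Wherever $p_0(y)>0$, we have
\begin{equation}\label{coercive}
\|y\|^2\le KF(y).
\end{equation}
Indeed, this follows from (\ref{growth}) if $F(y)<M_2$, and from the general inequality $\|y\|^2\le2F(y)+4D^2$ if $F(y)\ge M_2$.

By (\ref{tweedie}), $\delta_{\sigma^2}=\E Y/t$, where $Y$ has density $e^{-F/(2t)}p_0/Z$ and $Z=\int e^{-F/(2t)}p_0$. Jensen's inequality and (\ref{coercive}) give
$$e^{\|\E Y\|^2/(2Kt)}\le\E\,e^{\|Y\|^2/(2Kt)}\le\E\,e^{F(Y)/(2t)}=\frac1Z .$$
Let $t<\min\{1,R\}$. On $B_t$ we have $F\le t^2+2tD$, so (\ref{mass}) gives $Z\ge e^{-1-D}M_1t^{k_1}$. Taking logarithms,
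$$\|\delta_{\sigma^2}\|^2\le\frac{2K}{t}\Big(1+D+\log\frac1{M_1}+k_1\log\frac1t\Big).$$
Since $t=\sigma^2$, this is the claimed bound.
\end{proof}

\end{document}
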